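# Local Anti-Concentration Revisited: Optimal Logarithmic Regret for Greedy Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Oh (2024) showed that greedy least squares has regret $d^{5/2}\operatorname{polylog}(dKT)$ when unbounded contexts satisfy their Local Anti-Concentration (LAC) condition. For the same algorithm and assumptions, we prove the bound $d^{3/2}\log T+d^{13/6}$, up to factors polylogarithmic in $dK$. No policy can improve the first term. The second cannot be reduced below $d^2$, because greedy selection biases the estimator. A greedy algorithm that refits on doubling epochs avoids this cost and attains the minimax rate $d^{3/2}\log(1+T/d^2)$ for $T\ge d^2$. Its guarantee also covers untruncated heavy-tailed contexts with finite variance.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees $K$ context vectors in $\mathbb R^d$, selects one, and observes a noisy linear reward. A greedy learner always selects the vector with the largest estimated reward. It can fail in general, but random contexts may supply the exploration that it omits.

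Kim and Oh [10] made this precise for the LAC class, which consists of densities whose log-gradient grows at most polynomially in the supremum norm. For unbounded contexts, their proof gives regret of order $d^{5/2}(\log T)^{4+\alpha}/\|\theta^\star\|_2$, up to logarithms of $dK$. Here $\alpha$ is the degree of the polynomial and $\theta^\star$ is the reward parameter. Two questions remain.

*What is the optimal regret over the LAC class? Can an exploration-free algorithm attain it?*

We answer both. Table 1 summarizes the results.

**Table 1: Regret for unbounded LAC contexts.** Here $\|\theta^\star\|_2\asymp1$ and $T\ge d^2$. Upper bounds omit factors polylogarithmic in $dK$.

| Result | Algorithm | Regret |
|---|---|---|
| Kim and Oh [10] | LinGreedy | $O(d^{5/2}\log^{4+\alpha}T)$ |
| **Theorem 1** | LinGreedy | $O(d^{3/2}\log T+d^{13/6})$ |
| **Theorem 2** | EpochGreedy | $O(d^{3/2}\log(1+T/d^2))$ |
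| **Theorem 3** | Every policy | $\Omega(d^{3/2}\log(1+T/d^2))$ |
| **Theorem 4** | LinGreedy | $\Omega(d^2)$ |

### 1.1 Contributions

- We improve the dependence on both $d$ and $T$ in the main bound of [10], for the same algorithm (Theorem 1).
- We identify the minimax rate and attain it without exploration (Theorems 2 and 3).
- Theorem 2 needs only moment conditions. It covers the finite-variance case of the heavy-tailed setting raised as an open direction in [10].
- We show that greedy least squares on all past data is not minimax optimal (Theorem 4), and we sharpen its estimation guarantee (Theorem 5).

### 1.2 Related Work

The closest work is [10], and we know of no later improvement of its bound. Our Lemma 1 builds on its "expanding sections" idea of moving the selected context in a direction that keeps it selected.

Greedy algorithms have been analyzed under Gaussian perturbations [8, 17, 18] and under covariate diversity [2]. Logarithmic regret under an assumed margin condition, with a van Trees lower bound, goes back to Goldenshluger and Zeevi [5]. Refitting on the previous epoch is not new either. Sivakumar et al. [18], following [7], used it to obtain $\sqrt T$ regret, and batched greedy rules are studied in [6].

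Adaptive sampling can inflate the least squares error in one direction by a factor $\sqrt d$ [9, 13]. Theorem 4 shows that greedy selection itself produces this effect. Lin et al. [14] control the inflation when only a few coordinates are adaptive, and Lemma 8 is in a similar spirit. We also use the recursion of Lai and Wei [12] and the small-ball method [11, 16].

## 2 Preliminaries

### 2.1 Notations

Throughout, $d,K\ge2$. We write $\|u\|_A^2=u^\top Au$, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$, and $\|X\|_{\psi_1}=\sup_{\|u\|_2=1,\,p\ge1}\|X^\top u\|_{L^p}/p$. For a matrix, $\|A\|$ is the operator norm. The letters $c,C$ denote positive absolute constants.

The notation $\tilde O$ hides a factor $C_0\log^{C_0}(dK/\|\theta^\star\|_2)$ and **never hides dependence on $T$**. The symbol $\ell_t$ denotes a factor $C_0\log^{C_0}(tdK)$. In both cases $C_0$ depends only on the parameters $\sigma,x_{\max},\mathcal L$ below. All constants may change between occurrences.

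### 2.2 Linear Contextual Bandits with Stochastic Contexts

In round $t$ the learner sees $\mathbf X(t)=(X_1(t),\dots,X_K(t))\in\mathbb R^{dK}$, selects $x_t=X_{a(t)}(t)$, and observes $x_t^\top\theta^\star+\eta_t$. The history $\mathcal H_t$ contains all contexts, actions and rewards through round $t$. Given $\mathcal H_{t-1}$, $\mathbf X(t)$ and $a(t)$, the noise is centered and $\sigma$-sub-Gaussian, with $\sigma>0$. The regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E\Big[\max_iX_i(t)^\top\theta^\star-x_t^\top\theta^\star\Big].$$
We assume $0<\|\theta^\star\|_2\le1$ and put
$$\gamma=\|\theta^\star\|_\infty,\qquad \gamma_0=\|\theta^\star\|_2/\sqrt d\le\gamma.$$

**Assumption 1 (Independent contexts).** $\mathbf X(t)$ is independent of $\mathcal H_{t-1}$ and has a positive, locally Lipschitz density $f_t$ on $\mathbb R^{dK}$.

The densities may vary with $t$, and the arms within a round may be dependent.

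### 2.3 Two Exploration-Free Algorithms

Both algorithms select $\arg\max_iX_i(t)^\top\vartheta_t$, where $\vartheta_t$ is an ordinary least squares (OLS) estimate. If that estimate is undefined or zero, they use a fixed $\theta_0\ne0$.

**Algorithm 1 (LinGreedy [10]).** In round $t+1$, use the OLS estimate $\hat\theta_t$ from rounds $1,\dots,t$.

**Algorithm 2 (EpochGreedy).** In rounds $2^k,\dots,2^{k+1}-1$, use the OLS estimate from rounds $2^{k-1},\dots,2^k-1$. In round 1, use $\theta_0$.

Neither algorithm needs any problem parameter. For LinGreedy we write
$$V_t=\sum_{\tau\le t}x_\tau x_\tau^\top,\qquad S_t=\sum_{\tau\le t}\eta_\tau x_\tau,\qquad h_t=\hat\theta_t-\theta^\star=V_t^{-1}S_t.$$

## 3 Local Anti-Concentration and Its Moment Version

The following is the setting of [10] for unbounded contexts.

**Assumption 2 (LAC and light tails).** There is a non-decreasing polynomial $\mathcal L$ with $\|\nabla\log f_t(x)\|_\infty\le\mathcal L(\|x\|_\infty)$ for all $t$ and almost all $x$. Moreover, $\|X_i(t)\|_{\psi_1}\le x_{\max}$ for all $i,t$.

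For a given round, define
$$\Lambda=\|\nabla\log f_t(\mathbf X(t))\|_\infty,\qquad M_u=\max_i|X_i(t)^\top u|.$$

**Condition 1 (Moment version).** For every round and every unit vector $u$,
$$\mathbb E\Lambda^2\le L^2,\qquad \mathbb EM_u^2\le B^2,\qquad\mathbb E[\Lambda M_u^2]\le LB^2.$$

### 3.1 Generality of the Moment Version

Under Assumption 2, bounding a maximum by a sum at exponent $p+\log dK$ shows that $\|\mathbf X(t)\|_\infty$ and $M_u$, for unit $u$, have $L^p$ norm at most $e\,x_{\max}(p+\log dK)$. Whenever Assumption 2 is in force, we set
$$L=\sup_t\|\Lambda\|_{L^2},\qquad B=\sup_{t,\|u\|_2=1}\|M_u\|_{L^4},$$
$$q=4+4\log(1+LB\sqrt d),\qquad L_\star=L+\sup_t\|\Lambda\|_{L^q}.$$
All four quantities are at most polylogarithmic in $dK$, and Condition 1 follows from Cauchy–Schwarz.

Condition 1 is strictly weaker than Assumption 2. Independent Student's $t$ coordinates with $k>2$ degrees of freedom satisfy it with $L=(k+1)/(2\sqrt k)$ and $B^2=Kk/(k-2)$.

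### 3.2 An Extremal Distribution

Both lower bounds use the density
$$f_0(z)\propto\operatorname{sech}(z_1+\dots+z_d)\prod_{j=1}^d\operatorname{sech}(z_j).\tag{1}$$
It satisfies LAC with $\mathcal L\equiv2$. Its variance is of order $1/d$ along $v=(1,\dots,1)/\sqrt d$ and of order one in every orthogonal direction (Lemma 9).

## 4 Statistical Challenges

**Challenge 1 (Few weak directions).** The analysis in [10] bounds the smallest eigenvalue of the selected context's second moment matrix below by about $1/d$. Example (1) shows that this order is correct. However, the inverse matrix has *trace* only $O(L^2d)$ (Lemma 2), so few directions can be that weak. Using the trace saves a factor $d$.

**Challenge 2 (Adaptive bias).** For a fixed design, the mean squared error of OLS is at most $\sigma^2\operatorname{tr}V_t^{-1}$. For LinGreedy the design depends on past noise, and the error can concentrate in a weak direction. A good arm may then be underestimated and ignored for a long time. We must bound how long this lasts.

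## 5 Regret Analysis

### 5.1 Regret Bound of LinGreedy

**Theorem 1.** Under Assumptions 1 and 2, LinGreedy satisfies, for every $T$,
$$\operatorname{Reg}(T)\le C\,\frac{\sigma^2L_\star d}{\|\theta^\star\|_\infty}\log(1+B^2T)+\tilde O\!\left(\frac{d^{13/6}}{\|\theta^\star\|_2}\right).$$
In particular, $\operatorname{Reg}(T)=\tilde O\big((d^{3/2}\log T+d^{13/6})/\|\theta^\star\|_2\big)$.

**Discussion of Theorem 1.** Compared with [10], the power of $\log T$ falls from $4+\alpha$ to one, and its coefficient falls by a factor $d$. If $\theta^\star$ has a coordinate of constant size, the coefficient is $\tilde O(d)$. If $\mathcal L$ is constant, then $L_\star\le2\mathcal L$, so the coefficient depends on neither $K$ nor $x_{\max}$.

### 5.2 Regret Bound of EpochGreedy

**Theorem 2.** Under Assumption 1 and Condition 1, EpochGreedy satisfies, for every $T$,
$$\operatorname{Reg}(T)\le CBd+C\,\frac{\sigma^2B^2L^3d}{\|\theta^\star\|_\infty}\log\!\left(1+\frac{\|\theta^\star\|_\infty\sqrt T}{\sigma BL^2\sqrt d}\right).$$

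**Discussion of Theorem 2.** The right side decreases in $\|\theta^\star\|_\infty$, which may therefore be replaced by $\gamma_0$. Since $\log(1+y)\le y$, the regret is also at most $CBd+C\sigma BL\sqrt{dT}$, uniformly in $\theta^\star$.

### 5.3 Lower Bounds

Let $\mathcal I_d$ be the class of instances satisfying Assumptions 1 and 2 with $K=2$, $\mathcal L\equiv2$, standard Gaussian noise, $1/2\le\|\theta^\star\|_2\le1$, and $x_{\max}$ a sufficiently large absolute constant.

**Theorem 3.** For every policy and every $T$, some instance in $\mathcal I_d$ with i.i.d. contexts has
$$\operatorname{Reg}(T)\ge c\,d^{3/2}\log(1+T/d^2).$$
With Theorem 2, the minimax regret over $\mathcal I_d$ is therefore $\Theta(d^{3/2}\log(1+T/d^2))$ for all $T\ge d^2$, with absolute constants.

**Theorem 4.** For all sufficiently large $d$, there is an instance in $\mathcal I_d$ on which LinGreedy has $\operatorname{Reg}(T)\ge cd^2$ for all $T\ge d^2$.

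**Discussion of Theorems 3 and 4.** At $T=d^2$, LinGreedy loses at least a factor of order $\sqrt d$ against EpochGreedy. Some change to the algorithm is thus necessary for minimax optimality.

### 5.4 Consistency of the Estimator

**Theorem 5.** Under Assumptions 1 and 2, there is a factor $\ell_t$ such that the following holds for LinGreedy. For each $t\ge\ell_td^2$ there is an event $E_t$ of probability at least $1-9t^{-2}$ on which $V_t\succeq tI/(50L^2d)$ and $\|h_t\|_2^2\le\ell_td^2/t$. Moreover,
$$\mathbb E\big[\|h_t\|_2^2\mathbf 1_{E_t}\big]\le\ell_t\left(\frac dt+\frac{d^3}{\|\theta^\star\|_2\,t^{3/2}}\right).$$

The rate $d^2/t$ is that of [10]. The new bound approaches the fixed-design rate $d/t$.

### 5.5 Proof Sketch of Theorem 1

Once the estimate is accurate, the regret of a round is bounded by a multiple of the squared prediction error on the *selected* arm (Lemma 5). These errors, suitably normalized, sum to $O(\sigma^2d\log T)$ (Lemma 7). No eigenvalue enters this part.

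The inaccurate rounds are controlled by Theorem 5. To prove it, we encode the trajectory of estimates with few bits. Each code gives a deterministic approximation of $V_t$, and a union bound over codes limits the adaptive bias.

# Appendix

The standard results (T1)–(T6) are stated in Appendix G.

## A Fixed History Analysis

Fix a round and drop its index. Assumption 1 and Condition 1 are in force. For $\theta\ne0$, let $a=a_\theta(\mathbf X)$ be the maximizer of $X_i^\top\theta$, which is almost surely unique. Define
$$\Omega_i=\{a_\theta=i\},\qquad \Delta_\theta=X_a^\top\theta-\max_{i\ne a}X_i^\top\theta,\qquad\Sigma(\theta)=\mathbb E[X_aX_a^\top].$$
Note that $\Sigma(\theta)\preceq B^2I$.

### A.1 Shifting the Selected Arm

**Lemma 1.** Fix $j\in[d]$ and choose $w\in\{e_j,-e_j\}$ with $w^\top\theta\ge0$. Obtain $\mathbf X^s$ from $\mathbf X$ by replacing $X_a$ with $X_a-sw$. For every measurable $\phi\ge0$,
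$$\mathbb E\phi(\mathbf X)\le\mathbb E\Big[(\Lambda+L)\int_0^{1/L}\phi(\mathbf X^s)\mathbf 1\{a_\theta(\mathbf X^s)=a\}\,ds\Big].$$

*Proof.* Let $w_i\in\mathbb R^{dK}$ equal $w$ in block $i$ and zero elsewhere. For almost every $x$,
$$f(x)=-\int_0^{1/L}\frac{d}{ds}\big[(1-Ls)f(x+sw_i)\big]ds\le\int_0^{1/L}\big((\Lambda+L)f\big)(x+sw_i)\,ds.$$
Multiply by $\phi(x)\mathbf 1_{\Omega_i}(x)$, integrate, and substitute $y=x+sw_i$. Since $w^\top\theta\ge0$, the condition $y-sw_i\in\Omega_i$ implies $y\in\Omega_i$. Sum over $i$. ∎

### A.2 Diversity in the Supremum Norm

Put $\xi_i=\nabla_{x_i}\log f(\mathbf X)$ and $N(g)^2=\mathbb E\max_i(g^\top\xi_i)^2$.

**Lemma 2.** For all $u\neq0$, $g\in\mathbb R^d$ and $r>0$:

(a) $\mathbb P(|X_a^\top u|\le r\|u\|_\infty)\le4Lr$.

(b) $|g^\top u|\le5N(g)\|u\|_{\Sigma(\theta)}$.

In particular, $\|u\|_\infty\le5L\|u\|_{\Sigma(\theta)}$, $\operatorname{tr}\Sigma(\theta)^{-1}\le25L^2d$, and $1/L\le5B$.

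*Proof.* (a) Apply Lemma 1 with $|u_j|=\|u\|_\infty$. The event holds for a set of $s$ of length at most $2r$, and $\mathbb E(\Lambda+L)\le2L$.

(b) The variable $\Delta_\theta$ has no atoms, so there is $m>0$ with $\mathbb P(\Delta_\theta<m)=1/2$. Set
$$\psi=\min(1,\Delta_\theta/m),\qquad b=\mathbb E[X_a^\top u\mid\Delta_\theta<m],\qquad\phi_i=(X_i^\top u-b)\psi\mathbf 1_{\Omega_i}.$$
The function $\phi_if$ is locally Lipschitz because $\psi$ vanishes on the boundary of $\Omega_i$. It and its gradient are integrable by Condition 1. Hence $\mathbb E\nabla_{x_i}\phi_i=-\mathbb E[\phi_i\xi_i]$. Summing over $i$ gives
$$u\,\mathbb E\psi+\frac\theta m\,\mathbb E\big[(X_a^\top u-b)\mathbf 1\{\Delta_\theta<m\}\big]=-\mathbb E\big[(X_a^\top u-b)\psi\,\xi_a\big].$$
The second term on the left vanishes by the choice of $b$. Also $\mathbb E\psi\ge1/2$ and $|b|\le\sqrt2\|u\|_{\Sigma(\theta)}$. Take the inner product with $g$, and use Cauchy–Schwarz and $2(1+\sqrt2)<5$.

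The final claims follow from $N(e_j)\le L$, from $\Sigma(\theta)\preceq B^2I$, and from the identity
$$(A^{-1})_{jj}=\sup_{u\ne0}u_j^2/\|u\|_A^2\qquad(A\succ0).\tag{2}$$
∎

### A.3 Suboptimality Gap and One-Round Regret

Write $A_u=|X_a^\top u|$, $\bar A_u=A_u+\|u\|_\infty/L$ and $\bar M_u=M_u+\|u\|_\infty/L$.

**Lemma 3.** Let $F_1\in\{A_u,M_u\}$, $F_2\in\{A_h,M_h\}$ and $p\in\{1,2\}$. Then
$$\mathbb E\big[F_1^p\mathbf 1\{\Delta_\theta\le2F_2\}\big]\le\frac2{\|\theta\|_\infty}\mathbb E\big[(\Lambda+L)\bar F_1^p\bar F_2\big].$$

*Proof.* Apply Lemma 1 with $w^\top\theta=\|\theta\|_\infty$. While $s\le1/L$ and arm $a$ remains selected, $F_k(\mathbf X^s)\le\bar F_k(\mathbf X)$ and $\Delta_\theta(\mathbf X^s)=\Delta_\theta(\mathbf X)-s\|\theta\|_\infty$. The latter lies in $[0,2\bar F_2]$ for a set of $s$ of length at most $2\bar F_2/\|\theta\|_\infty$. ∎

Let $r(h)$ be the expected one-round regret of selecting any maximizer of $X_i^\top(\theta^\star+h)$. Every selection rule has one-round regret at most $2\mathbb EM_{\theta^\star}\le2B$.

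**Lemma 4.** $r(h)\le\min\{2B\|h\|_2,\ CLB^2\|h\|_2^2/\gamma\}$.

*Proof.* The loss is at most $2M_h$, and a nonzero loss is at least $\Delta_{\theta^\star}$. Thus $r(h)\le2\mathbb E[M_h\mathbf 1\{\Delta_{\theta^\star}\le2M_h\}]$, which gives the first bound. For the second, apply Lemma 3, the inequality $\bar M_h\le M_h+5B\|h\|_2$, and Condition 1. ∎

**Lemma 5.** Under Assumption 2 there is $\kappa\ge1$, with $\kappa=\tilde O(1)$, such that in every round:

(a) $\mathbb E[Y\bar A_u^2]\le100\|Y\|_{L^q}\|u\|^2_{\Sigma(\theta)}$ for every random variable $Y\ge0$.

(b) $\Sigma(\theta+h)\succeq(1-\kappa\|h\|_2/\|\theta\|_\infty)\Sigma(\theta)$ whenever $\theta$ and $\theta+h$ are nonzero.

(c) If $\|h\|_2\le\gamma/(2\kappa)$, then $r(h)\le CL_\star\|h\|^2_{\Sigma(\theta^\star+h)}/\gamma$.

*Proof.* (a) Lemma 2 gives $\|\bar A_u\|_{L^2}\le6\|u\|_{\Sigma(\theta)}$. Also
$$\|\bar A_u\|_{L^4}\le(1+LB\sqrt d)\|u\|_\infty/L\le(1+LB\sqrt d)\|\bar A_u\|_{L^2}.$$
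By Hölder's inequality, interpolation and the choice of $q$,
$$\mathbb E[Y\bar A_u^2]\le\|Y\|_{L^q}\|\bar A_u\|_{L^2}^{2-4/q}\|\bar A_u\|_{L^4}^{4/q}\le36e\|Y\|_{L^q}\|u\|_{\Sigma(\theta)}^2.$$

(b) The two parameters select different arms only if $\Delta_\theta\le2M_h$. By Lemma 3 and part (a),
$$\|u\|^2_{\Sigma(\theta)}-\|u\|^2_{\Sigma(\theta+h)}\le\mathbb E[A_u^2\mathbf 1\{\Delta_\theta\le2M_h\}]\le\frac{200\|(\Lambda+L)\bar M_h\|_{L^q}}{\|\theta\|_\infty}\|u\|^2_{\Sigma(\theta)}.$$
The numerator is $\tilde O(1)\|h\|_2$ by Section 3.1.

(c) Put $\theta=\theta^\star+h$. Let $i$ and $j$ be the arms selected by $\theta^\star$ and $\theta$. If $i\ne j$, then
$$(X_i-X_j)^\top\theta^\star\ge\Delta_{\theta^\star},\qquad(X_j-X_i)^\top\theta\ge\Delta_\theta.$$
The left sides are nonnegative and sum to $(X_j-X_i)^\top h\le2\max(|X_i^\top h|,|X_j^\top h|)$. The loss is therefore at most
$$2|X_i^\top h|\,\mathbf 1\{\Delta_{\theta^\star}\le2|X_i^\top h|\}+2|X_j^\top h|\,\mathbf 1\{\Delta_\theta\le2|X_j^\top h|\}.$$
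Apply Lemma 3 and part (a) to each term. Then use $\|\theta\|_\infty\ge\gamma/2$, and $\Sigma(\theta^\star)\preceq2\Sigma(\theta)$ from part (b). ∎

## B Proof of Theorem 2

Condition on the history before an epoch of length $n\ge Cd$. The contexts selected in this epoch are then independent. By Lemma 2(a), each of them falls in any given slab
$$\{x:|x^\top u|\le\|u\|_\infty/(16L)\},\qquad u\ne0,$$
with probability at most $1/4$. Slabs have VC dimension $O(d)$. By (T3), on an event $E$ of probability at least $1-e^{-cn}$, no such slab contains more than half of the selected contexts.

On $E$, the Gram matrix $V$ of the epoch satisfies $\|u\|_V^2\ge n\|u\|_\infty^2/(512L^2)$. By (2), $\operatorname{tr}V^{-1}\le512L^2d/n$.

Now condition also on all contexts of the epoch, which determine $V$ and $E$. Later contexts are independent of earlier history, so the noises remain uncorrelated, with second moments at most $\sigma^2$. The OLS error $h$ therefore satisfies
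$$\mathbb E[\|h\|_2^2\mathbf 1_E]\le512\sigma^2L^2d/n.$$

Every round $t$ of the next epoch has $t<4n$. Put $D=\sigma^2B^2L^3d/\gamma$ and $t_\star=\sigma^2B^2L^4d/\gamma^2$. By Lemma 4 and Jensen's inequality, the regret of such a round is at most
$$2Be^{-ct}+CD\min\Big\{\frac1{\sqrt{tt_\star}},\frac1t\Big\}\le2Be^{-ct}+\frac{CD}{t+\sqrt{tt_\star}}.$$
The first $Cd$ rounds cost at most $CBd$. The theorem follows from
$$\int_0^T\frac{dt}{t+\sqrt{tt_\star}}=2\log\big(1+\sqrt{T/t_\star}\big).\qquad∎$$

## C Estimation Error of LinGreedy

### C.1 Gram Matrix Concentration

**Lemma 6.** Let each $z_\tau$ be an $\mathcal H_\tau$-measurable choice among $K$ vectors that are independent of $\mathcal H_{\tau-1}$ and have $\psi_1$ norm at most $x_{\max}$. Put $P_n=\sum_{\tau\le n}\mathbb E[z_\tau z_\tau^\top\mid\mathcal H_{\tau-1}]$. Fix $t\ge2$ and $\delta\in(0,1]$. With probability at least $1-2t^{-2}$, for all $n\le t$,
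$$\pm\Big(\sum_{\tau\le n}z_\tau z_\tau^\top-P_n\Big)\preceq\delta P_n+\frac{\ell_td}\delta I.$$

*Proof.* Let $R=e^2x_{\max}^2d(3\log t+\log dK)^2$. Markov's inequality and a union bound over coordinates give $\mathbb P(\|z_\tau\|_2^2>R\mid\mathcal H_{\tau-1})\le t^{-3}$. Set $Y_\tau=z_\tau z_\tau^\top\mathbf 1\{\|z_\tau\|_2^2\le R\}$.

With probability at least $1-t^{-2}$, nothing is truncated. By Cauchy–Schwarz, truncation changes $P_n$ by at most $t\cdot CRt^{-3/2}\le CR$ in norm. Apply (T2) with parameters $\pm\delta$ and $y=\log(2dt^2)$, and use $e^{\pm\delta}-1\le\pm\delta+\delta^2$. ∎

### C.2 Prediction Errors and Increments

Let $\nu=\min\{n:V_n\succeq I\}$. For $\tau>\nu$, define
$$l_\tau=\|x_\tau\|^2_{V_{\tau-1}^{-1}},\qquad\rho_\tau=\frac{x_\tau^\top h_{\tau-1}}{\sqrt{1+l_\tau}}.$$

**Lemma 7.** (a) $\mathbb E\sum_{\nu<\tau\le t}\rho_\tau^2\le3\sigma^2d\log(1+B^2t)$.

(b) For any deterministic family of disjoint integer intervals $(p,p']\subset(n,t]$,
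$$\mathbb E\Big[\mathbf 1\{\nu\le n\}\sum\|h_{p'}-h_p\|_{V_n}^2\Big]\le2\sigma^2d+6\sigma^2d\log(1+B^2t).$$

*Proof.* (a) Let $Q_\tau=\|S_\tau\|^2_{V_\tau^{-1}}$. The Sherman–Morrison formula gives
$$Q_\tau-Q_{\tau-1}=-\rho_\tau^2+\frac{2\eta_\tau\rho_\tau}{\sqrt{1+l_\tau}}+\frac{\eta_\tau^2l_\tau}{1+l_\tau}.$$
All terms are integrable since $V_{\tau-1}\succeq I$, and the middle term has conditional mean zero. Moreover,
$$\sum_{\nu<\tau\le t}\frac{l_\tau}{1+l_\tau}\le\sum_{\nu<\tau\le t}\log(1+l_\tau)\le\log\det(I+V_t).$$
Since $V_\nu^{-1}\preceq2(I+V_\nu)^{-1}$, (T1) at time $\nu\wedge t$ and Jensen's inequality give
$$\mathbb E[Q_\nu\mathbf 1\{\nu\le t\}]\le2\sigma^2\,\mathbb E\log\det(I+V_t).$$
Sum the recursion and use $\mathbb E\log\det(I+V_t)\le d\log(1+B^2t)$.

(b) On $\{\nu\le n\}$, put $b_\tau=\sqrt{1+l_\tau}\,V_n^{1/2}V_\tau^{-1}x_\tau$. Then
$$V_n^{1/2}(h_\tau-h_{\tau-1})=b_\tau\Big(\frac{\eta_\tau}{\sqrt{1+l_\tau}}-\rho_\tau\Big),\qquad b_\tau b_\tau^\top=V_n^{1/2}(V_{\tau-1}^{-1}-V_\tau^{-1})V_n^{1/2}.$$
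Thus $\sum_{\tau>n}b_\tau b_\tau^\top\preceq I$. By martingale orthogonality, the noise parts of the increments have total second moment at most $\sigma^2d$. On each interval, $\|\sum b_\tau\rho_\tau\|_2^2\le\sum\rho_\tau^2$. Now apply (a). ∎

### C.3 A Deterministic Proxy Limits the Bias

**Lemma 8.** Fix $t$, a deterministic matrix $W\succeq0$, and $\epsilon,z>0$. Write $V=V_t$ and $S=S_t$. Outside an event of probability $2e^{-z}$, the conditions $V\succeq I$ and
$$|u^\top(V-W)w|\le\epsilon\|u\|_V\|w\|_2\quad\text{for all }u,w\tag{3}$$
imply
$$\|h_t\|_2^2\le C\sigma^2\big(\epsilon^{-2}+\operatorname{tr}V^{-1}\big)\big(\epsilon^2\operatorname{tr}(V^{-1})\log(1+\|V\|)+z\big).$$

*Proof.* Let $\mathcal U$ be the span of the eigenvectors of $W$ with eigenvalue at most $\epsilon^2$, and let $\Pi$ be the orthogonal projection onto it. Let $J$ be the inverse of $W$ on $\mathcal U^\perp$ and zero on $\mathcal U$. These objects are deterministic.

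Taking equal arguments in (3) and solving the resulting quadratic inequalities gives
$$\|u\|_V\le2\epsilon\|u\|_2\quad(u\in\mathcal U),\qquad\|w\|_V\le2\|w\|_W\quad(w\in\mathcal U^\perp).\tag{4}$$
Every unit vector satisfies $u^\top V^{-1}u\ge1/\|u\|_V^2$. Applying this to an eigenbasis of $W$, we get
$$\dim\mathcal U\le4\epsilon^2\operatorname{tr}V^{-1},\qquad\operatorname{tr}J\le4\operatorname{tr}V^{-1}.$$
Also $\epsilon^2JVJ\preceq4\epsilon^2J\preceq4I$ by (4).

Apply (T1) to the sequences $\Pi x_\tau$ and $\epsilon Jx_\tau$. The two log-determinants are at most $\dim\mathcal U\cdot\log(1+\|V\|)$ and $16\epsilon^2\operatorname{tr}V^{-1}$. Hence, outside an event of probability $2e^{-z}$,
$$|u^\top S|\le\beta\|u\|_V\quad(u\in\mathcal U),\qquad\epsilon\|JS\|_2\le\beta,$$
where $\beta^2=C\sigma^2\big(\epsilon^2\operatorname{tr}(V^{-1})\log(1+\|V\|)+z\big)$.

Let $y=h_t-JS$ and $w=(I-\Pi)y$. By (3), (4) and $\epsilon\|w\|_2\le\|w\|_W$,
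$$\|w\|_W^2=y^\top Ww\le\|y\|_V(\|w\|_V+\epsilon\|w\|_2)\le3\|y\|_V\|w\|_W.$$
So $\|w\|_V\le6\|y\|_V$ and $\|\Pi y\|_V\le7\|y\|_V$. Since $Vy=\Pi S-(V-W)JS$,
$$\|y\|_V^2=(\Pi y)^\top S-y^\top(V-W)JS\le8\beta\|y\|_V.$$
Therefore $\|h_t\|_2\le\beta/\epsilon+8\beta\sqrt{\operatorname{tr}V^{-1}}$. ∎

### C.4 Proof of Theorem 5

Fix $t$. Write $\Sigma_\tau(\cdot)$ and $N_\tau(\cdot)$ for the quantities of Appendix A in round $\tau$, and put $P_n=\sum_{\tau\le n}\Sigma_\tau(\vartheta_\tau)$. By Lemma 2,
$$\frac{n\|u\|_\infty^2}{25L^2}\le\|u\|^2_{P_n}\le nB^2\|u\|_2^2.\tag{5}$$

**[1] The good event.** Apply Lemma 6 with $\delta=1/4$ and with $\delta=d/\sqrt t$, and apply (T1) with $z=2\log t$. By (5), there are $n_0=\ell_td^2$ and an event $E'$ of probability at least $1-5t^{-2}$ on which, for $n_0\le n\le t$,
$$I\preceq\tfrac12P_n\preceq V_n\preceq\tfrac32P_n,\qquad\|h_n\|_{P_n}^2\le\ell_td,\qquad\|h_n\|_\infty^2\le\frac{\ell_td}n,\tag{6}$$
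and also $\pm(V_t-P_t)\preceq\ell_t(d/\sqrt t)P_t$. With (2) and (5), these imply
$$\operatorname{tr}V_t^{-1}\le\frac{50L^2d}t,\qquad|u^\top(V_t-P_t)w|\le\ell_td\|u\|_{V_t}\|w\|_2.\tag{7}$$
This proves the first two claims of the theorem.

Set $\omega=\gamma_0\sqrt{t/d}$. Let $n_1$ be the least power of two exceeding $\ell_t\omega d/\gamma_0^2$, where this $\ell_t$ is chosen large enough for (9) below. If $\omega<1$ or $t\le n_1$, then $\sqrt t\le\ell_t\sqrt d/\gamma_0$, and the last claim follows from $\|h_t\|_2^2\le\ell_td^2/t$. So assume $\omega\ge1$ and $n_1<t$. Since $\gamma_0^2\le1/d$, we may also take $n_1\ge n_0$.

**[2] Deterministic nets.** Define
$$\mathcal K_n=\Big\{u:\ \sum_{\tau\le n}\|u\|^2_{\Sigma_\tau(\theta_\tau)}\le1\text{ for some nonzero }\theta_1,\dots,\theta_n\Big\}.$$
For $u\in\mathcal K_n$, Lemma 2(b) and Cauchy–Schwarz give $n|g^\top u|\le5(\sum_{\tau\le n}N_\tau(g)^2)^{1/2}$. For standard Gaussian $g$, the Gaussian maximal inequality and $\|\xi_i\|_2^2\le d\Lambda^2$ give $\mathbb E_gN_\tau(g)^2\le CL^2d\log K$. Hence the Gaussian width of $\mathcal K_n$ is at most
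$$D_n=CL\sqrt{d\log K/n}.$$
Its Euclidean radius is also at most $D_n$, by Lemma 2.

By (T4), for each integer $m\ge0$ the set $\sqrt{(m+1)\omega}\,\mathcal K_n$ has a Euclidean $C\sqrt\omega D_n$-net $\mathcal N_{n,m}$ with at most $e^m$ points. For $m=0$ we take $\{0\}$.

**[3] Encoding the trajectory.** For each $n\in\{n_1,2n_1,4n_1,\dots\}$ with $n<t$, the *pieces at scale $n$* are:

- the vector $h_n$;
- the increments $h_{p'}-h_p$ over all dyadic integer intervals $(p,p']\subset(n,\min(2n,t)]$.

There are at most $4t$ pieces in total. Each $h_\tau$ with $n\le\tau<\min(2n,t)$ is a fixed sum of at most $1+\log_2t$ pieces at scale $n$.

A *code* assigns to each piece an index $m$ and a point of the corresponding net $\mathcal N_{n,m}$. Its *weight* is the sum of the indices. There are at most $(4et)^k$ codes of weight $k$. Replacing each piece by its net point, a code determines a deterministic path $(\bar h_\tau)$ and a deterministic matrix
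$$W=\sum_{n_1\le\tau<t}\Sigma_{\tau+1}(\theta^\star+\bar h_\tau),\qquad\text{where }\Sigma_{\tau+1}(0):=0.$$

The *realized code* assigns to a piece $y$ at scale $n$ the index $\lfloor\|y\|_{P_n}^2/\omega\rfloor$ and a nearest net point. By step [2], its path satisfies $\|\bar h_\tau-h_\tau\|_2^2\le\ell_t\omega d/\tau$. Let $H$ be its weight. Apply Lemma 7(b) for each scale and each interval length, and use (6). This gives
$$\mathbb E[H\mathbf 1_{E'}]\le\ell_td/\omega.\tag{8}$$

**[4] The realized code gives a proxy.** The logarithmic factors in (6) and in the path error do not depend on $n_1$. Our choice of $n_1$ therefore ensures that on $E'$, for $n_1\le\tau<t$,
$$\|h_\tau\|_\infty\le\frac{\gamma_0}4,\qquad\|\bar h_\tau-h_\tau\|_2\le\frac{\gamma_0}{4\kappa}\sqrt{\frac{n_1}\tau}.\tag{9}$$
Thus $\vartheta_{\tau+1}=\theta^\star+h_\tau$, and both this vector and $\theta^\star+\bar h_\tau$ have supremum norm at least $\gamma_0/2$. Lemma 5(b), used in both directions, yields
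$$\pm\big(\Sigma_{\tau+1}(\theta^\star+\bar h_\tau)-\Sigma_{\tau+1}(\vartheta_{\tau+1})\big)\preceq\sqrt{n_1/\tau}\;\Sigma_{\tau+1}(\vartheta_{\tau+1}).$$
The first $n_1$ rounds are absent from $W$, so they obey the same kind of bound with coefficient one.

A relation $\pm F\preceq\delta\Sigma$ implies $|u^\top Fw|\le\delta\|u\|_\Sigma\|w\|_\Sigma$. Cauchy–Schwarz over the rounds now gives
$$|u^\top(P_t-W)w|\le B\sqrt{n_1(2+\log t)}\,\|u\|_{P_t}\|w\|_2.$$
By (6), (7) and $d^2\le n_1$, condition (3) holds on $E'$ with the deterministic value $\epsilon^2=\ell_tn_1+t/d$.

**[5] Union bound.** Apply Lemma 8 to every code, using $z=k\log(8et)+2\log t$ for codes of weight $k$. The total failure probability is at most $\sum_{k\ge0}2^{1-k}t^{-2}=4t^{-2}$. Let $E_t$ be $E'$ with these failure events removed. On $E_t$, the realized code and (5)–(7) give
$$\|h_t\|_2^2\le\ell_t\,\frac dt\Big(1+\frac{n_1d}t+H\Big).$$
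By the definition of $n_1$ and by (8), both $n_1d/t$ and $\mathbb E[H\mathbf 1_{E_t}]$ are at most $\ell_td^{3/2}/(\gamma_0\sqrt t)$. Taking expectations proves the theorem. ∎

## D Proof of Theorem 1

Put $\lambda=1+200d\sup_t\big\|\|\mathbf X(t)\|_\infty^2\big\|_{L^q}=\tilde O(d)$ and
$$\mathcal A_t=\{V_t\succeq\lambda I,\ \|h_t\|_2\le\gamma/(2\kappa)\}.$$
Let $r_t$ be the conditional regret of round $t+1$ given $\mathcal H_t$.

**Accurate rounds.** On $\mathcal A_t$ we have $t\ge\nu$ and $l_{t+1}\le d\|\mathbf X(t+1)\|_\infty^2/\lambda$. By Lemma 5(a),
$$\mathbb E[\rho_{t+1}^2\mid\mathcal H_t]\ge\mathbb E[(x_{t+1}^\top h_t)^2(1-l_{t+1})\mid\mathcal H_t]\ge\tfrac12\|h_t\|^2_{\Sigma_{t+1}(\hat\theta_t)}.$$
Lemmas 5(c) and 7(a) then give
$$\sum_{t<T}\mathbb E[r_t\mathbf 1_{\mathcal A_t}]\le C\frac{\sigma^2L_\star d}\gamma\log(1+B^2T).$$

**Early rounds and failure events.** Enlarge the factor in Theorem 5 so that $t\ge\ell_td^2$ implies $t/(50L^2d)\ge\lambda$. The rounds with $t<\ell_td^2$ cost $\tilde O(d^2)$. The events $E_t^c$ cost $O(B)$ in total.

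**Remaining rounds.** On $E_t\setminus\mathcal A_t$,
$$\gamma_0/(2\kappa)<\|h_t\|_2\le\sqrt{\ell_td^2/t}.$$
This is possible only for $t=\tilde O(d^2/\gamma_0^2)$. For such $t$ we have $\ell_t=\tilde O(1)$ and $d/t=\tilde O\big(d^{5/2}/(\gamma_0t^{3/2})\big)$. With $t_1=d^{5/3}/\gamma_0^2$, Theorem 5 becomes
$$\mathbb E[\|h_t\|_2^2\mathbf 1_{E_t}]=\tilde O\big(\gamma_0^2(t_1/t)^{3/2}\big).$$

On $E_t\setminus\mathcal A_t$, Lemma 4 gives $r_t\le2B\|h_t\|_2\le4B\kappa\|h_t\|_2^2/\gamma_0$. Use the first bound with Jensen's inequality for $t\le t_1$, and the second for $t>t_1$. The total is
$$\tilde O\Big(\gamma_0\sum_{t\le t_1}(t_1/t)^{3/4}+\gamma_0\sum_{t>t_1}(t_1/t)^{3/2}\Big)=\tilde O(\gamma_0t_1)=\tilde O\Big(\frac{d^{13/6}}{\|\theta^\star\|_2}\Big).\qquad∎$$

## E Proofs of the Lower Bounds

### E.1 The Extremal Distribution

**Lemma 9.** Let $Z$ have density (1). Then $Z$ is symmetric and log-concave, $\|\nabla\log f_0\|_\infty\le2$, and $\|Z\|_{\psi_1}\le C$. Its covariance $\Gamma$ has eigenvalue $\varsigma^2/d$ on $v$ and $\varsigma^2(1+1/d)$ on $v^\perp$, where $1/12\le\varsigma^2\le\pi^2/4$.

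*Proof.* The function $\log\cosh$ is even, convex and 1-Lipschitz. This gives symmetry, log-concavity and the gradient bound.

Replacing one coordinate by $-\sum_jz_j$ preserves both $f_0$ and Lebesgue measure. So $(Z_1,\dots,Z_d,-\sum_jZ_j)$ is exchangeable and has sum zero. With $\varsigma^2=\operatorname{Var}Z_1$, distinct coordinates have covariance $-\varsigma^2/d$. The eigenvalues follow.

The density of $Z_1$ is proportional to $\operatorname{sech}(z)$ times a convolution power of $\operatorname{sech}$. The latter is even and log-concave, hence non-increasing in $|z|$. Thus $\varsigma^2$ is at most the variance $\pi^2/4$ of the density $\operatorname{sech}(z)/\pi$. The density of $Z_1$ is also bounded by $\frac12\int|\partial_1f_0|\le1$, which gives $\varsigma^2\ge1/12$.

Finally $\Gamma\preceq4I$, and (T5) bounds the $\psi_1$ norm. ∎

### E.2 Proof of Theorem 3

Draw all contexts independently from $f_0$. Let $\theta^\star=v/2+\zeta$ with $\zeta\in v^\perp$. In an orthonormal basis of $v^\perp$, give $\zeta$ the prior of (T6) with half-width $1/(2d)$. Then $\|\zeta\|_2\le1/(2\sqrt d)$, so each instance belongs to $\mathcal I_d$.

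In round $t$, the Bayes regret given the history is minimized by acting greedily for the posterior mean $v/2+\bar\zeta$. Put
$$y=\Gamma^{1/2}(v/2+\zeta),\qquad\bar y=\Gamma^{1/2}(v/2+\bar\zeta),$$
and let $\varphi$ be the angle between them. Both vectors have norm of order $d^{-1/2}$. They share the component $\varsigma/(2\sqrt d)$ along $v$, so the parallelogram they span has area at least $cd^{-1/2}\|\zeta-\bar\zeta\|_2$. Hence
$$\sin\varphi\ge c\sqrt d\,\|\zeta-\bar\zeta\|_2.$$

The vector $G=\Gamma^{-1/2}(X_1-X_2)/\sqrt2$ is isotropic and log-concave. The greedy action loses $\sqrt2|G^\top y|$ when $G^\top y$ and $G^\top\bar y$ have opposite signs. Project $G$ onto a plane containing $y$ and $\bar y$, and integrate over the corresponding wedge within radius $1/9$. By (T5), the expected loss is at least
$$c\|y\|_2(1-\cos\varphi)\ge c\|y\|_2\sin^2\varphi\ge c\sqrt d\,\|\zeta-\bar\zeta\|_2^2.$$

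For a unit vector $u$, each round carries Fisher information $\mathbb E(x_\tau^\top u)^2\le2u^\top\Gamma u\le8$ in direction $u$. By (T6),
$$\mathbb E\|\zeta-\bar\zeta\|_2^2\ge\frac{d-1}{8(t-1)+4\pi^2d^2}.$$
Summing over $t\le T$ bounds the Bayes regret below by $cd^{3/2}\log(1+T/d^2)$. Some parameter in the support of the prior has at least this regret. ∎

### E.3 Proof of Theorem 4

**[1] The instance.** Fix a small absolute constant $\mu>0$. Put $n=\lfloor\mu^4d^2\rfloor$, $b=\varsigma/\sqrt d$ and $\theta^\star=v$. With independent $Z_i(t)\sim f_0$, let
$$(X_1(t),X_2(t))=\begin{cases}(Z_1(t)+\mu bv,\ Z_2(t)+\mu bv),&t\le n,\\(Z_1(t)+v,\ Z_2(t)),&t>n.\end{cases}$$
This instance belongs to $\mathcal I_d$.

Multiply contexts by $\Gamma^{-1/2}$ and all parameters, including $\theta_0$, by $\Gamma^{1/2}$. Actions and rewards do not change. In the new coordinates $\theta^\star=bv$. The contexts are $G_i+\mu v$ up to time $n$ and $(G_1+v/b,\,G_2)$ afterwards, where the $G_i$ are symmetric, isotropic and log-concave.

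Consider the auxiliary process that runs LinGreedy through round $n$ and then always selects arm 2. We show that LinGreedy agrees with it through round $2n$, with probability tending to one as $d\to\infty$.

**[2] Concentration.** Let $g_t$ be the $G$-part of the selected context and $m_t=\mathbb E[g_t\mid\mathcal H_{t-1}]$. For $t\le n$, negating $(G_1,G_2)$ preserves its law and swaps the selected arm. Hence, for all $t$,
$$\mathbb E[g_tg_t^\top\mid\mathcal H_{t-1}]=I,\qquad\|m_t\|_2\le1.$$
For $t<n$, whenever $\hat\theta_t$ is defined, (T5) gives
$$m_{t+1}^\top\hat\theta_t=\tfrac12\mathbb E\big[|(G_1-G_2)^\top\hat\theta_t|\bigm|\mathcal H_t\big]\ge c\|\hat\theta_t\|_2.\tag{10}$$

Write $p_t=\sum_{\tau\le t\wedge n}g_\tau$ and $\bar p_t=\sum_{\tau\le t\wedge n}m_\tau$. The following estimates hold in probability, uniformly over $t\le2n$, as $d\to\infty$ with $\mu$ fixed:
$$\Big\|\sum_{\tau\le t}g_\tau g_\tau^\top-tI\Big\|=o(n),\qquad\|p_t-\bar p_t\|_2=o(n),\qquad\|S_t\|_2^2=td+o(nd),$$
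$$v^\top S_t=o(\sqrt{nd}),\qquad\sum_{\tau\le t}\eta_\tau x_\tau^\top\bar p_\tau=o(n\sqrt{nd}).$$
The first is Lemma 6 with $\delta=\sqrt{d/n}$. The others follow from Doob's inequality, since the relevant martingales have $L^2$ norms $O(\sqrt{nd})$, $O(d\sqrt n+n\sqrt d)$, $O(\sqrt n)$ and $O(n^{3/2})$. For $\|S_t\|_2^2$, the compensator has increments $\mathbb E[\|x_\tau\|_2^2\mid\mathcal H_{\tau-1}]=d+O(1)$.

In step [3] we work on an event of probability $1-o(1)$ on which these estimates hold. The constants $c,C$ do not depend on $\mu$.

**[3] The estimate has the wrong sign along $v$.** We have
$$V_t=\sum_{\tau\le t}g_\tau g_\tau^\top+\mu(vp_t^\top+p_tv^\top)+\mu^2(t\wedge n)vv^\top.\tag{11}$$
For $\mu n\le t\le2n$, this gives $\|V_t-tI\|\le4\mu t$. In the same range $tb\le3\mu^2\sqrt{td}$. Therefore
$$\|th_t-S_t\|_2+\|t\hat\theta_t-S_t\|_2\le C\mu\sqrt{td}.\tag{12}$$

By (10) and (12), for small $\mu$ we have $m_{t+1}^\top S_t\ge c\sqrt{td}$ when $\mu n\le t<n$. For $t<\mu n$ we have $m_{t+1}^\top S_t\ge-2\sqrt{nd}$. Consequently, for $n\le t\le2n$,
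$$\bar p_n^\top S_t=\sum_{\tau\le n}m_\tau^\top S_{\tau-1}+\sum_{\tau\le t}\eta_\tau x_\tau^\top\bar p_\tau\ge cn\sqrt{nd}.$$
With (12) and $\|p_n-\bar p_n\|_2=o(n)$, this yields $p_n^\top h_t\ge c\sqrt{nd}$.

By (11), the $v$-component of the equation $V_th_t=S_t$ reads
$$(t+\mu v^\top p_n+\mu^2n)\,v^\top h_t=-\mu\,p_n^\top h_t+o(\sqrt{nd}).$$
The coefficient on the left lies in $[n/2,3n]$, so $v^\top h_t\le-c\mu\sqrt{d/n}$. Also $b\le3\mu^2\sqrt{d/n}$ and $\|\hat\theta_t\|_2\le2\sqrt{d/n}$. For small $\mu$ we conclude that
$$v^\top\hat\theta_t\le-c\mu\|\hat\theta_t\|_2<0\qquad(n\le t\le2n).\tag{13}$$

**[4] The better arm is ignored.** If (13) holds at time $t$, LinGreedy prefers arm 1 in round $t+1$ only when
$$(G_1-G_2)^\top\hat\theta_t\ge c\mu\|\hat\theta_t\|_2/b.$$
By (T5), this has conditional probability at most $Ce^{-c\mu\sqrt d}$. A union bound over $n$ rounds shows that, with probability $1-o(1)$, LinGreedy selects arm 2 in all of the rounds $n+1,\dots,2n$.

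In the original coordinates, the expected regret of each such round is at least
$$\mathbb E\big[(1+(Z_1-Z_2)^\top v)\mathbf 1\{a(t)=2\}\big]\ge\mathbb P(a(t)=2)-2b=1-o(1).$$
Hence $\operatorname{Reg}(2n)\ge n/2$ for large $d$. Regret is non-decreasing and $2n\le d^2$, which completes the proof. ∎

## F Discussions and Limitations

- The worst-case horizon-free term for LinGreedy lies between $d^2$ and $d^{13/6}$, up to logarithms. We have not closed this gap.
- The instance in Theorem 4 changes its context distribution once, as the assumptions of [10] allow. We do not prove the same separation for i.i.d. contexts.
- We treat densities with full support. The separate results of [10] for truncated and bounded contexts are not improved here.

## G Technical Lemmas

**(T1) Self-normalized bound** ([1], Theorem 1 and its proof). For every bounded stopping time $n$,
$$\mathbb E\exp\Big(\frac{\|S_n\|^2_{(I+V_n)^{-1}}}{2\sigma^2}-\frac12\log\det(I+V_n)\Big)\le1.$$
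With probability at least $1-e^{-z}$, for all $n$,
$$\|S_n\|^2_{(I+V_n)^{-1}}\le\sigma^2\big(\log\det(I+V_n)+2z\big).$$
The same statements hold when every $x_\tau$ is multiplied by a fixed matrix.

**(T2) Adapted matrix Chernoff bound** [19]. For adapted $d\times d$ matrices $0\preceq Y_\tau\preceq RI$, $\delta\in\mathbb R$ and $y>0$,
$$\mathbb P\Big(\exists n:\ \lambda_{\max}\Big(\sum_{\tau\le n}\big(\delta Y_\tau-(e^\delta-1)\mathbb E[Y_\tau\mid\mathcal H_{\tau-1}]\big)\Big)\ge Ry\Big)\le de^{-y}.$$

**(T3) VC inequality** [3, 20]. Let $z_1,\dots,z_n$ be independent, and consider a class of sets of VC dimension $D$. With probability at least $1-e^{-2ny^2}$, every set $A$ in the class satisfies
$$\frac1n\sum_{\tau\le n}\big(\mathbf 1\{z_\tau\in A\}-\mathbb P(z_\tau\in A)\big)\le C\sqrt{D/n}+y.$$
The proof by symmetrization, chaining and bounded differences does not require identical distributions.

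**(T4) Sudakov's inequality** [20]. If $\mathbb E\sup_{u\in\mathcal K}g^\top u\le D$ for standard Gaussian $g$, then $\mathcal K$ has a Euclidean $\delta$-net with at most $\exp(CD^2/\delta^2)$ points.

**(T5) Log-concave distributions** [15]. Marginals and independent sums preserve log-concavity. A centered isotropic log-concave vector $G$ satisfies $\|G\|_{\psi_1}\le C$ and $\mathbb E|G^\top u|\ge c\|u\|_2$. In dimension two, its density is at least $c$ on the disc of radius $1/9$ about the origin.

**(T6) Van Trees inequality** [4]. Let $\zeta$ have independent coordinates with density $r^{-1}\cos^2(\pi z/(2r))$ on $[-r,r]$. In a regular model whose Fisher information for $\zeta_j$ is at most $\mathcal J$, every estimator satisfies
$$\mathbb E(\hat\zeta_j-\zeta_j)^2\ge\frac1{\mathcal J+\pi^2/r^2}.$$
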